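\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{\bf A Short Proof of Joint Inference for the Regression Discontinuity Effect and Its Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okamoto (2025) bases a confidence region and an extrapolation band on the joint asymptotic normality of the bias-corrected estimators of a regression discontinuity effect and its derivative. We give a short, self-contained proof of this result under the original assumptions, for all polynomial orders and with no added restriction on the ratio of the two bandwidths. The covariance matrix is bounded, without being expanded, by applying the Cauchy--Schwarz inequality to the normal equations. The argument also repairs a step of the original proof that can fail when the pilot bandwidth is much smaller than the main one. The coverage of the region and of the band follows.
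\end{abstract}

\section{Introduction}\label{sec:intro}
A regression discontinuity (RD) design identifies the treatment effect function $\tau(x)$ at the cutoff $x=0$. Whether that effect carries over to nearby units depends on the slope $\tau'(0)$, the treatment effect derivative of \citet{DL}. \citet{Okamoto} shows that the robust bias correction (RBC) estimators of $\tau(0)$ and $\tau'(0)$ are jointly asymptotically normal, with an asymptotically invertible covariance matrix $\Omega$. This is Lemma 1 of that paper and its central result. The confidence ellipse and the uniform band in its Propositions 1 and 2 both rest on it.

The original proof expands the entries of $\Omega$, applies the Cram\'er--Wold device on each side of the cutoff, and replaces the sample weights by population counterparts. It invokes Lemma S.A.4 in the supplement to \citet{CCT} four times: for the variances, the bias, the linearization, and the fourth moments. Invertibility then takes a separate argument by contradiction, split according to the limiting ratio of the main bandwidth $h$ to the pilot bandwidth $b$.

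This article dispenses with all of these steps. Given the running variables, the estimator is a weighted sum of independent outcomes, and upper bounds on its weights and its bias are immediate. The real difficulty is a \textit{lower} bound on $\Omega$, because the bias correction might cancel the estimator that it corrects. We exclude cancellation with one observation. The corrected estimator is still exact for linear functions, so by Cauchy--Schwarz its standard deviation is at least of the order of that of the component with the wider window. The triangle inequality then gives the same comparison with the other component. When $h>b$, we also use the fact that the corrections on the two sides of the cutoff point in different directions. No limit of $\Omega$, of a Gram matrix, or of $h/b$ is taken, and the only limit theorem needed for normality is Lyapunov's.

The use of both sides cannot be avoided. If $h/b\to\infty$, which the assumptions permit, the one-sided limit asserted in the original proof can be false (Section \ref{subsec:remarks}). The two-sided result holds nonetheless, and our proof covers this case along with the others.

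\subsection*{Related Literature}
The inference results proved here are due to \citet{Okamoto}. The RBC method, its bandwidth conditions, and the limit theory for one coordinate at a time are due to \citet{CCT}; see also \citet{CCF}.

Several of our tools are standard. Conditioning on the running variables and checking that no weight dominates is the approach of \citet{AK} and \citet{IW}, recently carried to clustered data by \citet{NOR}. The size bounds and polynomial reproduction property of local polynomial weights are textbook material \citep[Section 1.6]{Tsybakov}. \citet{ZS} use the moment identities of RBC weights for a scalar jump in a time series, with $h/b$ bounded. Bounding a variance from below through unbiasedness and Cauchy--Schwarz is the idea of the Cram\'er--Rao inequality, and our way of locating the zeros of an orthogonal polynomial is classical \citep[see][Section 3.3]{Szego}. The Gaussian calculation behind the band goes back to \citet{WB}, and appears in polar form in \citet{LLP} and \citet{Okamoto}. Our contribution is the direct bound on $\Omega$, uniform over directions and bandwidth ratios, that makes these tools sufficient.

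\subsection*{Plan of the Article}
Section \ref{sec:sharp} gives the setup, the results, and some remarks on their scope. Section \ref{sec:conclusion} concludes. The Appendix contains complete proofs, the main one being in Section \ref{app:main}.

\section{Joint Normality and Extrapolation under Sharp RD}\label{sec:sharp}
\subsection{Setup}
Let $(Y_i(0),Y_i(1),X_i)$, $i=1,\ldots,n$, be i.i.d., and let $X_i$ have density $f$. The two sides of the cutoff are indexed by $s\in\{+,-\}$, with $I_+\coloneqq\{i:X_i\ge0\}$ and $I_-\coloneqq\{i:X_i<0\}$. The observed outcome $Y_i$ equals $Y_i(1)$ on $I_+$ and $Y_i(0)$ on $I_-$. Write $\mu_+(x),\sigma_+^2(x)$ for the mean and variance of $Y_i(1)$ given $X_i=x$, and $\mu_-(x),\sigma_-^2(x)$ for those of $Y_i(0)$. Then $\tau(x)\coloneqq\mu_+(x)-\mu_-(x)$. We call $\mathcal X\coloneqq(X_1,\ldots,X_n)$ the design, and $\|\cdot\|$ is the Euclidean norm.

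The main regression has order $p\ge1$ and bandwidth $h$. The pilot regression has order $q\ge p+1$ and bandwidth $b$. The bandwidths are deterministic sequences, and we put
\[
m\coloneqq\min\{h,b\},\qquad M\coloneqq\max\{h,b\},\qquad \rho\coloneqq h/b .
\]

\subsection{Joint Limit and Confidence Region}
We work under the conditions of the general version of the result, given in the appendix of \citet{Okamoto}. The main text of that paper is the case $(p,q)=(1,2)$.

\begin{assumption}\label{as:reg}
For some $\kappa_0>0$, the following hold on $(-\kappa_0,\kappa_0)$. The functions $f$, $\sigma_+^2$, $\sigma_-^2$ are continuous with a positive lower bound; $\mu_+$ and $\mu_-$ have $q+1$ continuous derivatives; and $\E[Y_i^4\mid X_i=x]$ is bounded.
\end{assumption}
\begin{assumption}\label{as:kernel}
$K$ is a bounded, continuous, symmetric probability density that vanishes outside $[-1,1]$.
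\end{assumption}
\begin{assumption}\label{as:bw}
$M<\kappa_0$, $nm\to\infty$, and $nm^{2p+3}\max\{h^2,b^{2(q-p)}\}\to0$.
\end{assumption}

Let $r_k(y)\coloneqq(1,y,\ldots,y^k)^\top$. On side $s$, the local polynomial fit of order $k$ and bandwidth $t$, written in powers of $x/t$, has coefficient vector $\sum_{i\in I_s}L_{i,k}(t)Y_i$, where
\begin{align*}
L_{i,k}(t)&\coloneqq\frac{1}{nt}K(X_i/t)\,\Gamma_{s,k}(t)^{-1}r_k(X_i/t),\\
\Gamma_{s,k}(t)&\coloneqq\frac1{nt}\sum_{i\in I_s}K(X_i/t)\,r_k(X_i/t)r_k(X_i/t)^\top .
\end{align*}
Let $u_i\in\R^2$ consist of the entries of $L_{i,p}(h)$ for the powers $0$ and $1$. These are the weights of the uncorrected estimator of $(\mu_s(0),h\mu_s'(0))^\top$. Let $g_i\in\R$ be the entry of $L_{i,q}(b)$ for the power $p+1$. For $i\in I_s$, define the correction weights $v_i$ and the corrected weights $w_i$ by
\[
v_i\coloneqq\rho^{p+1}g_iB_s,\qquad w_i\coloneqq u_i-v_i,\qquad\text{where}\quad B_s\coloneqq\sum_{j\in I_s}u_j(X_j/h)^{p+1}.
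\]
The RBC estimators $\tilde\tau,\tilde\tau'$ and the conditional covariance matrix of $(\tilde\tau,h\tilde\tau')^\top$ are\footnote{These agree with the definitions in the appendix of \citet{Okamoto}, where $B_s$ is written $(\mathcal B_s,\mathcal B_s')^\top$ and the entries of $\Omega$ are $\mathrm V_{\mathtt{SRD}}$, $\mathrm C_{\mathtt{SRD}}$, $\mathrm V'_{\mathtt{SRD}}$. The main text there abbreviates the correction by using one constant for both sides.}
\[
\begin{pmatrix}\tilde\tau\\ h\tilde\tau'\end{pmatrix}\coloneqq\sum_{i\in I_+}w_iY_i-\sum_{i\in I_-}w_iY_i,
\qquad
\Omega\coloneqq\sum_{s}\sum_{i\in I_s}\sigma_s^2(X_i)\,w_iw_i^\top .
\]
Observations with $|X_i|>M$ have zero weight and are omitted from all sums. Finally, let $\tilde\Delta\coloneqq(\tilde\tau-\tau(0),\tilde\tau'-\tau'(0))^\top$ and
\[
\nu\coloneqq\max\left\{\frac1{\sqrt{nh}},\frac{\rho^{p+1}}{\sqrt{nb}}\right\}=\frac{(h/m)^{p+1}}{\sqrt{nm}} .
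\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reg}--\ref{as:bw} hold. There are constants $0<c<C$ such that, with probability tending to one, the estimators are well defined and both eigenvalues of $\Omega$ lie in $[c\nu^2,C\nu^2]$. Moreover,
\[
Z_n\coloneqq\Omega^{-1/2}\diag(1,h)\tilde\Delta\to_d Z\sim\mathcal N(0,\mathrm I_2).
\]
The convergence also holds given the design: $\E[\varphi(Z_n)\mid\mathcal X]\to_p\E[\varphi(Z)]$ for every bounded continuous $\varphi$.
\end{theorem}

This contains Lemma 1 of \citet{Okamoto}, with asymptotic invertibility in a quantitative form. For feasible inference, that paper takes as given a consistent estimator $\hat\Omega$, which is symmetric and invertible. Since $\Omega$ varies with $n$ and typically tends to zero, consistency must be understood in the relative sense,
\begin{equation}\label{eq:cons}
\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\to_p\mathrm I_2 .
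\end{equation}
Put $\hat\Omega_h\coloneqq\diag(1,h^{-1})\,\hat\Omega\,\diag(1,h^{-1})$ and fix $\alpha\in(0,1)$.

\begin{prop}\label{prop:region}
Under Assumptions \ref{as:reg}--\ref{as:bw} and \eqref{eq:cons}, $\PP[\tilde\Delta^\top\hat\Omega_h^{-1}\tilde\Delta\le c_{1-\alpha}]\to1-\alpha$, where $c_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi_2^2$. That is, the Wald ellipse for $(\tau(0),\tau'(0))$ has limiting coverage $1-\alpha$.
\end{prop}

\subsection{Uniform Band under Locally Linear Treatment Effects}
Extrapolation away from the cutoff requires one more condition.
\begin{assumption}\label{as:lin}
$\tau$ is affine on a window $[-\delta_1,\delta_2]$ with $\delta_1,\delta_2>0$.
\end{assumption}
For $z\ge0$ and $l\in[0,\pi]$, define
\[
P(z;l)\coloneqq\frac l\pi\left(1-e^{-z^2/2}\right)+\frac2\pi\int_0^{(\pi-l)/2}\left(1-e^{-z^2/(2\cos^2\theta)}\right)d\theta .
\]
Let $\hat\ell$ be the angle between $\hat\Omega_h^{1/2}(1,-\delta_1)^\top$ and $\hat\Omega_h^{1/2}(1,\delta_2)^\top$, and let $c^\star$ solve $P(c^\star;\hat\ell)=1-\alpha$.

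\begin{prop}\label{prop:band}
Under Assumptions \ref{as:reg}--\ref{as:lin} and \eqref{eq:cons},
\[
\PP\left[\,|\tilde\tau+\tilde\tau'x-\tau(x)|\le c^\star\sqrt{(1,x)\hat\Omega_h(1,x)^\top}\ \text{ for all }x\in[-\delta_1,\delta_2]\right]\to1-\alpha .
\]
This remains true if $\delta_1,\delta_2$ are deterministic sequences. Enlarging the window never decreases $c^\star$.
\end{prop}
In particular, the rule of thumb $\delta_1=\delta_2=h$ suggested by \citet{Okamoto} is covered.

\subsection{Remarks}\label{subsec:remarks}
\paragraph{Why Both Sides Are Needed.}
When $h/b\to\infty$, the correction dominates the variance. On a single side, however, the correction is a scalar multiple of $B_s$. It adds no noise in the direction orthogonal to $B_s$, and there the remaining bias need not be negligible. For an example, take
\begin{equation}\label{eq:example}
\begin{gathered}
X_i\sim\mathrm{Uniform}[-1,1],\qquad Y_i(0)=Y_i(1)=X_i^3+\varepsilon_i,\qquad K(y)=(1-|y|)_+,\\
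(p,q)=(1,2),\qquad h=n^{-1/8},\qquad b=n^{-1/5},
\end{gathered}
\end{equation}
with standard normal $\varepsilon_i$ independent of $X_i$. Assumptions \ref{as:reg}--\ref{as:bw} hold. The statistic $T\coloneqq(8,1)\sum_{i\in I_+}w_iY_i$ estimates $8\mu_+(0)+h\mu_+'(0)=0$, yet $T/\sqrt{\V[T\mid\mathcal X]}\to_p-\infty$, as shown in Section \ref{app:example}. Hence the one-sided Cram\'er--Wold claim in the appendix of \citet{Okamoto} needs an extra condition, although the two-sided result does not.

\paragraph{Scope.}
The larger bandwidth need not tend to zero, and $h/b$ need not converge or stay bounded. If $h\le b$, as is usual in practice, Step 3 of the proof can be skipped. We do not treat the extension to fuzzy designs that is outlined in the original paper.

\section{Conclusion}\label{sec:conclusion}
Joint RBC inference for the RD effect and its derivative can be justified without computing the covariance matrix. The normal equations and a crude bound on the weights determine its order in every direction, and that is all the central limit theorem requires. The ellipse and the band of \citet{Okamoto} are therefore valid over the whole range of bandwidths for which they were proposed.

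\appendix
\section{Proofs}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, do not depend on $n$, on the design, or on the direction $a$ used below.

We use Lyapunov's central limit theorem in the following form \citep[a case of][Proposition 2.27]{vdV}. Suppose that for each $n$ the vectors $\xi_{n1},\ldots,\xi_{nn}\in\R^2$ are independent and centered, with $\sum_i\V[\xi_{ni}]=\mathrm I_2$. If $\sum_i\E\|\xi_{ni}\|^4\to0$, then $\sum_i\xi_{ni}\to_d\mathcal N(0,\mathrm I_2)$.

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:region}}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: The weights.}
Let $t\in\{h,b\}$ and $N(t)\coloneqq\#\{i:|X_i|\le t\}$. Since $f$ is bounded near zero and probabilities are at most one, $\PP[|X_i|\le t]\le Ct$. Hence $N(t)/(nt)$ and each entry of $\Gamma_{s,q}(t)$ have bounded mean, and variance at most $C/(nt)\to0$. Also,
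\[
\E[\Gamma_{s,q}(t)]=\int_{0\le sy\le1}K(y)r_q(y)r_q(y)^\top f(ty)\,dy\succeq c\,\mathrm I ,
\]
because $f\ge c$, $K$ has mass $1/2$ on each side, and a nonzero polynomial has finitely many zeros. By Chebyshev's inequality, with probability tending to one the design lies in the set $\mathcal D_n$ on which
\begin{equation}\label{eq:design}
N(t)\le Cnt\quad\text{and}\quad c\,\mathrm I\preceq\Gamma_{s,q}(t)\preceq C\,\mathrm I\qquad(t\in\{h,b\},\ s\in\{+,-\}).
\end{equation}
Fix a design in $\mathcal D_n$. The submatrix $\Gamma_{s,p}(h)$ inherits these bounds, so
\begin{equation}\label{eq:size}
\|u_i\|\le\frac{C}{nh}\one\{|X_i|\le h\},\qquad |g_i|\le\frac C{nb}\one\{|X_i|\le b\},\qquad\|B_s\|\le C .
\end{equation}
The normal equations $\sum_{i\in I_s}L_{i,k}(t)r_k(X_i/t)^\top=\mathrm I$ give
\begin{equation}\label{eq:repro}
\begin{aligned}
\sum_{i\in I_s}u_i(X_i/h)^j&=(\one\{j=0\},\one\{j=1\})^\top&&(0\le j\le p),\\
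\sum_{i\in I_s}g_i(X_i/b)^j&=\one\{j=p+1\}&&(0\le j\le q).
\end{aligned}
\end{equation}

\medskip\noindent\textit{Step 2: The bias is $o(\nu)$.}
On side $s$ of $(-\kappa_0,\kappa_0)$, the fourth moment condition bounds $\mu_s$ and $\sigma_s^2$. With $\beta_j\coloneqq\mu_s^{(j)}(0)/j!$, we have there $|\mu_s(x)-\sum_{j\le k}\beta_jx^j|\le C|x|^{k+1}$ for $k\le q$, by Taylor's theorem near zero and by boundedness elsewhere. Taking $k=p+1$ and $k=q$, and using \eqref{eq:design}--\eqref{eq:repro},
\begin{align*}
\sum_{i\in I_s}u_i\mu_s(X_i)&=(\beta_0,h\beta_1)^\top+h^{p+1}\beta_{p+1}B_s+O(h^{p+2}),\\
\sum_{i\in I_s}v_i\mu_s(X_i)&=h^{p+1}\beta_{p+1}B_s+O(h^{p+1}b^{q-p}).
\end{align*}
Subtracting, and applying Assumption \ref{as:bw},
\begin{equation}\label{eq:bias}
\big\|\E[\diag(1,h)\tilde\Delta\mid\mathcal X]\big\|\le Ch^{p+1}(h+b^{q-p})=C\nu\sqrt{nm^{2p+3}}\,(h+b^{q-p})=o(\nu).
\end{equation}

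\medskip\noindent\textit{Step 3: $B_+$ and $B_-$ span the plane.}
We show that
\begin{equation}\label{eq:span}
(a^\top B_+)^2+(a^\top B_-)^2\ge c\qquad\text{for every unit vector }a\in\R^2 .
\end{equation}
Fix $s$ and write $y_i\coloneqq X_i/h$. For complex polynomials, let
\[
\langle F,Q\rangle\coloneqq\frac1{nh}\sum_{i\in I_s}K(y_i)F(y_i)\overline{Q(y_i)} .
\]
Let $H_s$ be $y^{p+1}$ minus its orthogonal projection on the polynomials of degree at most $p$. By definition, $B_s=-(H_s(0),H_s'(0))^\top$. If $\omega\in\mathbb C$ is a root and $H_s=(y-\omega)Q$, then $\langle(y-\omega)Q,Q\rangle=0$. Since $y_i^2\le sy_i\le1$ for every contributing $i$, it follows that $\omega$ is real and
\[
1\ge s\omega=\frac{\langle syQ,Q\rangle}{\langle Q,Q\rangle}\ge\frac{\langle yQ,yQ\rangle}{\langle Q,Q\rangle}\ge c .
\]
The last inequality comes from \eqref{eq:design}, as $yQ$ and $Q$ have degree at most $q$ and coefficient vectors of equal norm. Now $H_s$ is monic, so $|H_s(0)|=\prod|\omega|\ge c$. Furthermore, $H_s'(0)/H_s(0)=-\sum1/\omega$ is at most $-1$ for $s=+$ and at least $1$ for $s=-$. Thus $|\det(B_+,B_-)|\ge2|H_+(0)H_-(0)|\ge c$. Together with $\|B_s\|\le C$, this gives \eqref{eq:span}.

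\medskip\noindent\textit{Step 4: The variance is of order $\nu^2$ in every direction.}
Fix a unit vector $a=(a_0,a_1)^\top$. Let $U$, $V$, and $W=U-V$ be the vectors in $\R^n$ with entries $a^\top u_i$, $a^\top v_i$, and $a^\top w_i$. Since $c\|W\|^2\le a^\top\Omega a\le C\|W\|^2$, we must show that $c\nu\le\|W\|\le C\nu$. The upper bound holds because \eqref{eq:design} and \eqref{eq:size} give
\begin{equation}\label{eq:upper}
\|U\|\le\frac C{\sqrt{nh}},\qquad\|V\|\le\frac{C\rho^{p+1}}{\sqrt{nb}} .
\end{equation}
For the lower bound, apply the weights to the line $\lambda(x)\coloneqq a_0+a_1x/h$. By \eqref{eq:repro},
\[
\sum_{i\in I_+}W_i\lambda(X_i)=\sum_{i\in I_+}U_i\lambda(X_i)=a_0^2+a_1^2=1 .
\]
For $t\in\{h,M\}$, the window $[-t,t]$ contains at most $Cnt$ observations, and $|\lambda|\le2t/h$ on it. Cauchy--Schwarz therefore yields
\begin{equation}\label{eq:lower}
\|U\|\ge\frac c{\sqrt{nh}},\qquad\|W\|\ge\frac{c\,(h/M)}{\sqrt{nM}} .
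\end{equation}

If $h\le b$, then \eqref{eq:lower} and \eqref{eq:upper} give $\|W\|\ge c\rho/\sqrt{nb}\ge c\|V\|$. Hence
\[
c\nu\le\|U\|\le\|W\|+\|V\|\le C\|W\| .
\]

If $h>b$, they give $\|W\|\ge c/\sqrt{nh}\ge c\|U\|$ instead. Cauchy--Schwarz applied to $\sum_{i\in I_s}g_i(X_i/b)^{p+1}=1$ shows that $\sum_{i\in I_s}g_i^2\ge c/(nb)$. So, by \eqref{eq:span}, we have $\|V\|^2=\rho^{2p+2}\sum_s(a^\top B_s)^2\sum_{i\in I_s}g_i^2\ge c\nu^2$. Hence
\[
c\nu\le\|V\|\le\|W\|+\|U\|\le C\|W\| .
\]
This proves the eigenvalue bounds.

\medskip\noindent\textit{Step 5: Normality.}
Take any sequence of designs in $\mathcal D_n$, and let all expectations be conditional on them. For $i\in I_s$, put $\xi_{ni}\coloneqq s\,\Omega^{-1/2}w_i(Y_i-\mu_s(X_i))$. These vectors are independent and centered, and their covariance matrices sum to $\mathrm I_2$ exactly. By \eqref{eq:bias} and Step 4, $Z_n=\sum_i\xi_{ni}+o(1)$. By \eqref{eq:size}, $\|w_i\|\le C\nu/\sqrt{nm}$, so $\|\Omega^{-1/2}w_i\|^2\le C/(nm)$. The errors have fourth moments at most $C$ and variances at least $c$, whence
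\[
\sum_i\E\|\xi_{ni}\|^4\le\frac C{nm}\sum_i\E\|\xi_{ni}\|^2=\frac{2C}{nm}\to0 .
\]
Lyapunov's theorem gives $\E[\varphi(Z_n)\mid\mathcal X]\to\E[\varphi(Z)]$ along the chosen sequence. As the sequence was arbitrary, the convergence is uniform over $\mathcal D_n$. Since $\PP[\mathcal X\in\mathcal D_n]\to1$, the conditional claim follows, and bounded convergence gives the unconditional one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:region}]
By Theorem \ref{thm:main}, \eqref{eq:cons}, and Slutsky's lemma,
\[
\tilde\Delta^\top\hat\Omega_h^{-1}\tilde\Delta=Z_n^\top\big(\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\big)^{-1}Z_n\to_d\|Z\|^2\sim\chi^2_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:band}}
\begin{proof}
Let $O_\theta$ be counterclockwise rotation by $\theta$. For $\zeta\in\R^2$, a unit vector $e$, and $l\in[0,\pi]$, define the continuous function
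\[
G(\zeta,e,l)\coloneqq\max_{0\le\theta\le l}|\zeta^\top O_\theta e| .
\]
Then $G(Z,e,l)=\|Z\|\cos A$, where $A$ is the angular distance from $Z$ to the set $\{\pm O_\theta e:0\le\theta\le l\}$. This set consists of two arcs of length $l$, separated by two gaps of length $\pi-l$. The direction of $Z$ is uniform, so $A$ has mass $l/\pi$ at zero and density $2/\pi$ on $(0,(\pi-l)/2)$. It is independent of $\|Z\|$, whose distribution function is $1-e^{-z^2/2}$. Thus $G(Z,e,l)$ has distribution function $P(\cdot\,;l)$. The function $P$ is jointly continuous and strictly increasing in $z$, and
\begin{equation}\label{eq:unif}
P\big(G(Z,e,l);l\big)\sim\mathrm{Uniform}[0,1]\qquad\text{for every }(e,l).
\end{equation}

With probability tending to one, $\Omega$ and $\hat\Omega$ are positive definite. Put $\hat Z\coloneqq\hat\Omega^{-1/2}\diag(1,h)\tilde\Delta$ and $\gamma(x)\coloneqq\hat\Omega^{1/2}(1,x/h)^\top$. By Assumption \ref{as:lin}, for $x,x'$ in the window,
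\[
\tilde\tau+\tilde\tau'x-\tau(x)=\gamma(x)^\top\hat Z,\qquad(1,x)\hat\Omega_h(1,x')^\top=\gamma(x)^\top\gamma(x').
\]
As $x$ crosses the window, $\gamma(x)$ moves along a segment that misses the origin. Its direction starts at $\hat e\coloneqq\gamma(-\delta_1)/\|\gamma(-\delta_1)\|$ and sweeps an arc of length $\hat\ell$, counterclockwise because $\det\hat\Omega^{1/2}>0$. The coverage event is therefore $G(\hat Z,\hat e,\hat\ell)\le c^\star$, or equivalently
\begin{equation}\label{eq:event}
P\big(G(\hat Z,\hat e,\hat\ell);\hat\ell\big)\le1-\alpha .
\end{equation}

Define $(e_n,\ell_n)$ like $(\hat e,\hat\ell)$, with $\Omega$ in place of $\hat\Omega$. The eigenvalue bounds and \eqref{eq:cons} give $(\hat\Omega-\Omega)/\nu^2\to_p0$. The square root is uniformly continuous on compact sets of positive definite matrices, so $\hat\Omega^{1/2}\Omega^{-1/2}\to_p\mathrm I_2$. Consequently,
\[
(\hat Z,\hat e,\hat\ell)=(Z_n,e_n,\ell_n)+o_p(1).
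\]
The pair $(e_n,\ell_n)$ ranges over a compact set, so every subsequence has a further subsequence along which it converges in law to some $(e_\infty,\ell_\infty)$. The pair is also a function of the design. By the conditional part of Theorem \ref{thm:main}, along this subsequence
\[
\E[\varphi(Z_n)\psi(e_n,\ell_n)]\to\E[\varphi(Z)]\,\E[\psi(e_\infty,\ell_\infty)]
\]
for all bounded continuous $\varphi$ and $\psi$. Hence $(\hat Z,\hat e,\hat\ell)\to_d(Z,e_\infty,\ell_\infty)$, with $Z$ independent of $(e_\infty,\ell_\infty)$. By continuous mapping and \eqref{eq:unif}, the left side of \eqref{eq:event} converges in law to $\mathrm{Uniform}[0,1]$. This limit does not depend on the subsequence, so the coverage probability tends to $1-\alpha$. Nothing above requires the window to be fixed.

Finally, enlarging the window lengthens the arc. Since $G$ is nondecreasing in $l$, so is the $(1-\alpha)$-quantile of $G(Z,e,l)$, which equals $c^\star$ at $l=\hat\ell$.
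\end{proof}

\subsection{The One-Sided Example}\label{app:example}
In \eqref{eq:example} we have $nb\to\infty$ and $nb^5h^2=h^2\to0$, so the assumptions hold with $\kappa_0=1$. The density is constant and $\int_0^1y^jK(y)\,dy=1/\{(j+1)(j+2)\}$. The variance bound in Step 1 therefore gives, up to errors $O_p((nh)^{-1/2})$,
\begin{align*}
B_+&=\begin{pmatrix}1/2&1/6\\1/6&1/12\end{pmatrix}^{-1}\begin{pmatrix}1/12\\1/20\end{pmatrix}=\begin{pmatrix}-1/10\\4/5\end{pmatrix},\\
\sum_{i\in I_+}u_i(X_i/h)^3&=\begin{pmatrix}1/2&1/6\\1/6&1/12\end{pmatrix}^{-1}\begin{pmatrix}1/20\\1/30\end{pmatrix}=\begin{pmatrix}-1/10\\3/5\end{pmatrix}.
\end{align*}
In particular, $(8,1)B_+=O_p((nh)^{-1/2})$. Since $\rho^2/\sqrt{nb}=h^2$, the bounds \eqref{eq:design} and \eqref{eq:size} yield $\V[T\mid\mathcal X]=O_p((nh)^{-1})$. They also yield $\sum_{i\in I_+}v_iX_i^3=O_p(h^2b)=o_p(h^3)$, so $\E[T\mid\mathcal X]=-h^3\{1/5+o_p(1)\}$. As $h^3\sqrt{nh}=n^{1/16}\to\infty$, we conclude that $T/\sqrt{\V[T\mid\mathcal X]}\to_p-\infty$.

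\begin{thebibliography}{99}
\bibitem[Armstrong and Koles\'ar(2018)]{AK}
Armstrong, T.~B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \textit{Econometrica}, 86(2):655--683.

\bibitem[Calonico et~al.(2018)]{CCF}
Calonico, S., Cattaneo, M.~D., and Farrell, M.~H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \textit{Journal of the American Statistical Association}, 113(522):767--779.

\bibitem[Calonico et~al.(2014)]{CCT}
Calonico, S., Cattaneo, M.~D., and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \textit{Econometrica}, 82(6):2295--2326.

\bibitem[Dong and Lewbel(2015)]{DL}
Dong, Y. and Lewbel, A. (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. \textit{Review of Economics and Statistics}, 97(5):1081--1092.

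\bibitem[Imbens and Wager(2019)]{IW}
Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. \textit{Review of Economics and Statistics}, 101(2):264--278.

\bibitem[Liu et~al.(2008)]{LLP}
Liu, W., Lin, S., and Piegorsch, W.~W. (2008). Construction of exact simultaneous confidence bands for a simple linear regression model. \textit{International Statistical Review}, 76(1):39--57.

\bibitem[Noack et~al.(2026)]{NOR}
Noack, C., Olma, T., and Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.

\bibitem[Okamoto(2025)]{Okamoto}
Okamoto, Y. (2025). Joint inference for the regression discontinuity effect and its external validity. arXiv:2509.26380, revised February 2026.

\bibitem[Szeg\H{o}(1975)]{Szego}
Szeg\H{o}, G. (1975). \textit{Orthogonal Polynomials}. American Mathematical Society, 4th edition.

\bibitem[Tsybakov(2009)]{Tsybakov}
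Tsybakov, A.~B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wynn and Bloomfield(1971)]{WB}
Wynn, H.~P. and Bloomfield, P. (1971). Simultaneous confidence bands in regression analysis. \textit{Journal of the Royal Statistical Society, Series B}, 33(2):202--217.

\bibitem[Zhao and Song(2026)]{ZS}
Zhao, H. and Song, X. (2026). Regression discontinuity in time. arXiv:2612.42106.
\end{thebibliography}

\end{document}
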